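\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\cp}{\operatorname{cp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}

\title{Parallel Schwarz on Closed Manifolds: An Asymptotically Surface-Independent Rate for Voronoi Partitions and a Scalable Solver for a Monotone Closest Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schwarz solvers for the closest point method (CPM) divide a surface by dividing the space around it. We study the parallel Schwarz method for $(c-\Delta_\Su)u=f$, $c>0$, on a smooth closed $m$-manifold in $\mathbb R^d$. The manifold is cut by a Voronoi or power diagram whose cells are all enlarged by the same amount $\eta$ in squared distance. We prove explicit two-sided bounds on the convergence factor $\rho$, which give $|\log\rho|=c\eta/(2m)$ with relative error $O(\Lambda H+cH^2)$ when this quantity is small. Here $H$ bounds the subdomain radii and $\Lambda$ the mean curvature. The leading term depends neither on the shape or topology of the manifold nor on the number or relative sizes of the subdomains. The same leading term is obtained at the fully discrete level for a second order monotone CPM with B-spline weights, when the subdomains are small and the overlap spans many grid cells. For this scheme, and for small shape-regular subdomains, we also prove that a two-level cycle contracts at a rate independent of the mesh size and the number of subdomains. The discrete results do not cover the CPM with Lagrange interpolation, for which we show that a subdomain matrix can be singular.
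\end{abstract}

\section{Introduction}

Let $\Su\subset\mathbb R^d$ be a smooth, closed, connected manifold of dimension $m$, with Laplace--Beltrami operator $\Delta_\Su$. We are concerned with the positive Helmholtz equation
\begin{equation}\label{eq:pde}
(c-\Delta_\Su)u=f,\qquad c>0,
\end{equation}
which must be solved at each step of an implicit method for diffusion on $\Su$. The closest point method (CPM) \cite{RM,MR} discretizes it on a Cartesian grid near $\Su$. The linear systems are large and non-symmetric, and May, Haynes and Ruuth \cite{MHR1,MHR2} introduced restricted additive Schwarz (RAS) solvers for them. RAS \cite{CS} is the discrete form of the parallel Schwarz (PS) method \cite{EG}. In the CPM the partition is made in the embedding space. The subdomains are therefore unequal, and their shapes depend on how $\Su$ passes through the grid.

Convergence factors on closed manifolds have been computed in special geometries. These include the circle with equal subdomains \cite{Qad} and the sphere cut along latitudes \cite{Loi}. Yazdani, Haynes and Ruuth \cite{YHR}, whose paper is our starting point, treated closed curves with two unequal subdomains at the continuous level and left general surfaces open. Building on the maximum principle approach of Lions \cite{Lions}, Qin, Wang and Wang \cite{QWW} proved convergence of a continuous parallel method on compact manifolds, and Qin \cite{Qin} recently proved that the convergence is geometric. For \eqref{eq:pde}, Qin's bound on the factor is one-sided and is defined through auxiliary subdomain problems. At the discrete level, RAS converges for M-matrices \cite{FS}. Chen and Macdonald \cite{CM} found a CPM with this structure in $\mathbb R^2$ and observed that it is lost in $\mathbb R^3$. Two-level Schwarz solvers for the CPM are proposed as future work in \cite{MHR1}.

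We show that partitioning in the embedding space makes the convergence factor computable. For a Voronoi or power diagram with the overlap parameter $\eta$ defined in \eqref{eq:sub} below, Theorem~\ref{thm:cont} gives
\[
1-\frac{\Lambda H}{m}\;\le\;\frac{c\eta}{2m\,|\log\rho|}\;\le\;1+\frac{\Lambda H}{m}+\frac{cH^2}{m^2}.
\]
Here $H$ bounds the subdomain radii and $\Lambda$ bounds the mean curvature vector. There may be any number of unequal subdomains, with cross points and with cuts tangent to $\Su$. Two facts lie behind this formula. The surface Laplacian of $|x-z|^2$ is close to $2m$ near $z$, however the manifold is oriented. Also, the function $|x-z|^2$ attached to a Voronoi cell with center $z$ drops by exactly $\eta$ whenever one subdomain takes data from another.

Section~\ref{sec:cpm} reviews the CPM and introduces a variant that is second order accurate and monotone in every dimension and codimension. Section~\ref{sec:one} proves the formula above and its discrete counterpart for this variant. Section~\ref{sec:two} constructs a scalable two-level solver for the same variant, with the CPM on a coarser grid as the coarse problem. It applies to small shape-regular subdomains, either Voronoi cells with small overlap or general node sets with overlap proportional to $H$. Section~\ref{sec:conc} concludes.

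\section{The Closest Point Method}\label{sec:cpm}

Let $\cp(x)$ be the point of $\Su$ closest to $x$. This map is smooth near $\Su$, and \cite{RM,MM}
\begin{equation}\label{eq:cp}
\Delta(v\circ\cp)=\Delta_\Su v\quad\text{on }\Su .
\end{equation}
On the grid $h\mathbb Z^d$, the usual implicit CPM \cite{MR} replaces $\Delta_\Su$ by
\[
\Delta_h^\#=\frac{2d}{h^2}(JE_3-I).
\]
Here $E_3$ is tensor product cubic Lagrange interpolation at closest points, and $J$ averages over the $2d$ neighbors of a node. Some weights of $E_3$ are negative. As a result, this scheme does not tolerate arbitrary cuts of the embedding space.

\begin{proposition}\label{prop:sing}
Let a smooth closed curve in $\mathbb R^2$ contain a horizontal segment, and let $c>0$. For every sufficiently small $h$ there are a vertical translation of the curve and a rectangle such that the restriction of $c-\Delta_h^\#$ to the nodes in the rectangle is singular.
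\end{proposition}

\begin{proof}
Place the segment at height $\theta h$ with $0\le\theta\le1/2$. Number the grid columns so that columns $0,\dots,L+1$ meet its interior, where $L\ge6$. Let the rectangle contain the nodes $(ih,kh)$ near the segment with $1\le i\le L$ and $k\le1$. Put $w=\sin(\pi i/(L+1))$ at these nodes and $w=0$ elsewhere. The interpolation weight of the omitted row $k=2$ is $-\theta(1-\theta^2)/6$. Hence, in the rectangle,
\[
JE_3w=\Big(1+\frac{\theta(1-\theta^2)}6\Big)\cos^2\Big(\frac{\pi}{2L+2}\Big)\,w .
\]
The factor is less than $1$ at $\theta=0$ and is at least $\frac{17}{16}\cos^2(\pi/14)>1.009$ at $\theta=1/2$. For small $h$ it therefore equals $1+ch^2/4$ for some $\theta$.
\end{proof}

We use the smoothing operator of Schoenberg \cite{Sch} in place of interpolation. Let $\beta$ be the centered cardinal B-spline of degree $p\ge3$. It is positive for $|s|<(p+1)/2$, vanishes elsewhere, and satisfies
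\begin{equation}\label{eq:mom}
\sum_{k\in\mathbb Z}\beta(s-k)(k-s)^i=1,\ 0,\ \frac{p+1}{12},\ 0\qquad\text{for }i=0,1,2,3 .
\end{equation}
Let $\Sigma$ be the set of grid nodes within distance $r=\sqrt d\,(p+1)h/2$ of $\Su$. We take $h$ small enough that this tube lies in a fixed neighborhood where $\cp$ is smooth. For a grid function $w$ and $y\in\Su$, define
\[
Q_hw(y)=\sum_{x\in\Sigma}w(x)\prod_{i=1}^d\beta\Big(\frac{y_i-x_i}{h}\Big),\qquad Ew=(Q_hw)\circ\cp .
\]
A function $v$ on $\Su$ is identified with the grid function $v\circ\cp$. The \emph{monotone CPM} is
\begin{equation}\label{eq:scheme}
Au_h=f,\qquad A=c-\Delta_h,\qquad \Delta_h=\gamma(E-I),\qquad\gamma=\frac{24}{(p+1)h^2}.
\end{equation}
For $p=3$, the one-dimensional weights are those of cubic interpolation plus $h^2/6$ times the linearly interpolated second difference. Thus \eqref{eq:scheme} is a factored version of the scheme of \cite{CM}, with the same $4^d$-point stencil.

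The matrix $E$ is nonnegative with unit row sums. Hence $A$ is an M-matrix and $\|A^{-1}\|=1/c$, where $\|\cdot\|$ always denotes the maximum norm. For a node set $U$, let $\partial U$ consist of the nodes outside $U$ that lie in the stencil of a node of $U$. The maximum principle holds: if $Aw\ge0$ in $U$ and $w\ge0$ on $\partial U$, then $w\ge0$ in $U$.

In what follows, $C$ and the constants in $O(\cdot)$ depend only on $\Su$ and $p$. We write $|v|_4$ and $|v|_{5/2}$ for the norms of $C^4(\Su)$ and $C^{2,1/2}(\Su)$ modulo constants.

\begin{lemma}\label{lem:cons}
For every $y\in\Su$,
\[
|\gamma(Q_hv-v)(y)-\Delta_\Su v(y)|\le C\min\{h^2|v|_4,\ h^{1/2}|v|_{5/2}\}.
\]
In particular, $\|\Delta_hv-\Delta_\Su v\|$ obeys the same bound, and $\|u_h-u\|\le Ch^2|u|_4/c$.
\end{lemma}

\begin{proof}
Expand $v\circ\cp$ about $y$. By \eqref{eq:mom}, the terms of order one and three and the mixed terms of order two sum to zero. The other second order terms sum to $\gamma^{-1}\Delta(v\circ\cp)(y)$. Now use \eqref{eq:cp} and Taylor's remainder. The last claim follows from $\|A^{-1}\|=1/c$.
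\end{proof}

\section{The PS-CPM Convergence Analysis}\label{sec:one}

Choose finitely many centers $z_j\in\mathbb R^d$, weights $\omega_j\in\mathbb R$, and a number $\eta>0$. Set
\[
\psi_j(x)=|x-z_j|^2+\omega_j,\qquad \psi=\min_j\psi_j,\qquad \tau=\frac{\eta}{2m}.
\]
The disjoint and the overlapping subdomains are
\begin{equation}\label{eq:sub}
\tilde\Su_j=\{x\in\Su:\psi_j(x)=\psi(x)\},\qquad \Su_j=\{x\in\Su:\psi_j(x)<\psi(x)+\eta\},
\end{equation}
where ties go to the smallest index. The sets $\tilde\Su_j$ are cut out by a power diagram \cite{Aur}. This class contains all Voronoi diagrams ($\omega_j=0$) and all tensor product partitions into boxes, equal or not. The overlap of subdomains $j$ and $k$ lies in a slab of width $\eta/|z_j-z_k|$, so $\eta$ plays the role of subdomain size times overlap width.

Given a bounded Borel function $u^0$, the PS method solves, for $n=0,1,\dots$ and all $j$,
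\begin{equation}\label{eq:ps}
\begin{cases}(c-\Delta_\Su)u_j^{n+1}=f&\text{in }\Su_j,\\ u_j^{n+1}=u^n&\text{on }\partial\Su_j,\end{cases}
\qquad u^{n+1}=u_j^{n+1}\ \text{ on }\tilde\Su_j .
\end{equation}
We understand the subproblems in the sense of Perron, so $\partial\Su_j$ needs no regularity. The errors $e^n=u-u^n$ satisfy $e^{n+1}=\mathcal Te^n$, where $\mathcal T$ is linear and order preserving. The convergence factor is $\rho=\lim_n\|\mathcal T^n\|^{1/n}$.

Let $\mathbf k=\Delta_\Su x$ be the mean curvature vector and $\Lambda=\max|\mathbf k|$. The tangential projection has trace $m$, so $\sum_i|\nabla_\Su x_i|^2=m$. Therefore
\begin{equation}\label{eq:key}
\Delta_\Su\psi_j=2m+2\,\mathbf k\cdot(x-z_j),\qquad|\nabla_\Su\psi_j|\le2|x-z_j| .
\end{equation}
This identity gives our main result.

\begin{theorem}\label{thm:cont}
Let the subdomains be given by \eqref{eq:sub}, with $|x-z_j|\le H$ on $\Su_j$ for all $j$. Then \eqref{eq:ps} converges uniformly, and
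\begin{equation}\label{eq:main}
1-\frac{\Lambda H}{m}\;\le\;\frac{c\tau}{|\log\rho|}\;\le\;1+\frac{\Lambda H}{m}+\frac{cH^2}{m^2}.
\end{equation}
\end{theorem}

\begin{proof}
For $\lambda>0$ we have
\[
(c-\Delta_\Su)e^{\lambda\psi_j}=\big(c-\lambda\Delta_\Su\psi_j-\lambda^2|\nabla_\Su\psi_j|^2\big)e^{\lambda\psi_j}.
\]
First take $\lambda=\frac c{2m}(1+\Lambda H/m+cH^2/m^2)^{-1}$. Since $\lambda\le c/(2m)$, \eqref{eq:key} shows that in $\Su_j$ the bracket is at least
\[
c-\lambda(2m+2\Lambda H+2cH^2/m)=0 .
\]
So $e^{\lambda(\psi_j-\eta)}$ is a supersolution in $\Su_j$. It equals $e^{\lambda\psi}$ at every point of $\partial\Su_j$, and it equals $e^{-\lambda\eta}e^{\lambda\psi}$ on $\tilde\Su_j$. The maximum principle gives $\mathcal Te^{\lambda\psi}\le e^{-\lambda\eta}e^{\lambda\psi}$. Iterating,
\[
\|\mathcal T^n\|\le e^{\lambda(\max_\Su\psi-\min_\Su\psi)}\,e^{-n\lambda\eta}.
\]
This proves convergence and $|\log\rho|\ge\lambda\eta$, which is the right inequality in \eqref{eq:main}.

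The left inequality is trivial if $\Lambda H\ge m$. Otherwise take $\lambda=c/(2m-2\Lambda H)$. The bracket is now nonpositive, so $e^{\lambda(\psi_j-\eta)}$ is a subsolution and $\mathcal Te^{\lambda\psi}\ge e^{-\lambda\eta}e^{\lambda\psi}$. Hence $\|\mathcal T^n\|\ge e^{-n\lambda\eta}$ and $|\log\rho|\le\lambda\eta$.
\end{proof}

For example, take $m=2$, $c=1$ and $H=0.1$. On every surface with $\Lambda\le2$, of any genus and in any $\mathbb R^d$, the ratio in \eqref{eq:main} lies between $0.9$ and $1.103$. An overlap of constant width can be treated in the same way.

\begin{corollary}
Partition $\mathbb R^d$ into a regular grid of cubes of side $L$. Let the $\Su_j$ be cut out by the concentric open cubes of side $L+\delta$, where $0<\delta\le L$. Then \eqref{eq:main} holds with $\tau=L\delta/(2m)$ and $H=\sqrt d\,L$, after its left side is divided by $d$.
\end{corollary}

\begin{proof}
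Let $z_j$ be the cube centers and $\omega_j=0$. On $\partial\Su_j$,
\[
\psi_j-\psi=\sum_{i=1}^d2L\big(|x_i-z_{j,i}|-L/2\big)_+\in[L\delta,\ dL\delta].
\]
Use $\eta=L\delta$ in the supersolution above and $\eta=dL\delta$ in the subsolution.
\end{proof}

This agrees with the result of \cite{Qad,YHR} for a curve split into two arcs of length $L$ with overlaps of length $\delta$. There $\rho=\cosh(\sqrt c\,(L-\delta)/2)/\cosh(\sqrt c\,(L+\delta)/2)$, so $|\log\rho|\sim cL\delta/2$ as $cL^2\to0$.

We turn to the discrete problem. Let the sets $\tilde\Sigma_j$ partition $\Sigma$, and let $\tilde\Sigma_j\subset\Sigma_j\subset\Sigma$. One RAS sweep for \eqref{eq:scheme} is
\begin{equation}\label{eq:ras}
u^{k+1}=u^k+M^{-1}(f-Au^k),
\end{equation}
with iteration matrix $T=I-M^{-1}A$. On $\tilde\Sigma_j$, the function $M^{-1}g+Te$ equals the solution of $Av=g$ in $\Sigma_j$ with $v=e$ outside $\Sigma_j$. Thus $M^{-1}$ and $T$ are nonnegative, and $T1\le1$.

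For the rest of this section we apply the rule \eqref{eq:sub} directly to the nodes:
\begin{equation}\label{eq:subh}
\tilde\Sigma_j=\{x\in\Sigma:\psi_j(x)=\psi(x)\},\qquad\Sigma_j=\{x\in\Sigma:\psi_j(x)<\psi(x)+\eta\}.
\end{equation}
The cuts need not be aligned with the surface normals. Assume $|x-z_j|\le H$ on $\Sigma_j$ and $h\le H\le1$. Put $\Psi_j=\psi_j\circ\cp$, and let $\Psi=\Psi_j$ on $\tilde\Sigma_j$. Finally, define
\begin{equation}\label{eq:eps}
\eps=H+cH^2+Hh/\eta .
\end{equation}
The last term is the mesh size divided by the nominal overlap width $\eta/H$.

\begin{lemma}\label{lem:psi}
Let $x\in\Sigma_j$ and let $x'$ be in the stencil of $x$. Then
\[
\Delta_h\Psi_j(x)=2m+O(H),\qquad\Psi_j(x')-\Psi_j(x)=O(Hh).
\]
If $x'\notin\Sigma_j$, then also $\Psi_j(x')-\Psi(x')=\eta+O(Hh)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:key} and Lemma~\ref{lem:cons}. The points $x$, $x'$, $\cp(x)$ and $\cp(x')$ are within $O(h)$ of each other, and $|\nabla\psi_j|=O(H)$ there. This gives the second claim.

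Now let $x'\in\tilde\Sigma_k\setminus\Sigma_j$. Then $(\psi_j-\psi_k)(x')\ge\eta>(\psi_j-\psi_k)(x)$. The gradient of $\psi_j-\psi_k$ is $2(z_k-z_j)=O(H)$. Hence $\psi_j-\psi_k=\eta+O(Hh)$ at $\cp(x')$.
\end{proof}

\begin{theorem}\label{thm:disc}
There are $\eps_0>0$ and $C$, depending only on $\Su$ and $p$, with the following property. For the monotone CPM with the subdomains \eqref{eq:subh}, if $h\le H$ and $\eps\le\eps_0$, then the spectral radius $\rho(T)$ is less than $1$ and
\[
\Big|\frac{|\log\rho(T)|}{c\tau}-1\Big|\le C\eps .
\]
\end{theorem}

\begin{proof}
Let $0<\lambda\le c$, so that $\lambda Hh\le\eps$. Expanding the exponential and using Lemma~\ref{lem:psi}, we find in $\Sigma_j$ that
\[
e^{-\lambda\Psi_j}\Delta_he^{\lambda\Psi_j}=\lambda\Delta_h\Psi_j+O(\gamma\lambda^2H^2h^2)=\lambda\,(2m+O(\eps)).
\]
Take $\lambda_\pm=\frac c{2m}(1\pm K\eps)$, with $K$ a large constant and $\eps_0$ small. Then $Ae^{\lambda_-\Psi_j}\ge0\ge Ae^{\lambda_+\Psi_j}$ in $\Sigma_j$. On $\partial\Sigma_j$ we have $\Psi_j-\Psi=\eta(1+O(\eps))$. The maximum principle gives
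\[
Te^{\lambda_-\Psi}\le e^{-\lambda_-\eta(1-C\eps)}e^{\lambda_-\Psi},\qquad
Te^{\lambda_+\Psi}\ge e^{-\lambda_+\eta(1+C\eps)}e^{\lambda_+\Psi}.
\]
Since $T\ge0$, its spectral radius lies between these two factors.
\end{proof}

This proof uses only nonnegative weights with unit sum, a stencil of width $O(h)$, the scaling $\gamma=O(h^{-2})$ and second order consistency. It therefore also covers the planar M-matrix scheme of \cite[Theorem 3.4]{CM}.

\section{The Two-Level RAS-CPM Convergence Analysis}\label{sec:two}

Theorem~\ref{thm:disc} shows that RAS slows down as the subdomains shrink. It also suggests the remedy. One sweep acts on smooth errors like a diffusion step of length $\tau$, and this fixes the scaling of a coarse correction. A similar idea underlies diffusion synthetic acceleration in transport theory \cite{AL}. Our proof combines a smoothing property with an approximation property, as in multigrid theory \cite{Hack}, and works entirely in the maximum norm.

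Assume now that $p>1+\sqrt d$ as well as $p\ge3$. Cubic B-splines suffice for $d\le3$. Fix $\sigma\in(0,1)$. We call the subdomains \emph{shape regular} if there are points $z_j\in\Su$ such that
\begin{equation}\label{eq:shape}
|x-z_j|\le H\ \text{ for }x\in\Sigma_j,\qquad|x-z_j|>\sigma H\ \text{ for }x\in\Sigma_k,\ k\ne j .
\end{equation}
We assume \eqref{eq:shape} and one of the following two conditions.
\begin{itemize}
\item[(V)] \emph{Voronoi cells.} The subdomains are given by \eqref{eq:subh} with these centers, $\omega_j=0$ and $\eta\le H^2$.
\item[(G)] \emph{General partition.} The $\tilde\Sigma_j$ are otherwise arbitrary, for instance the output of a graph partitioner, and $\Sigma_j$ contains all nodes within distance $\sigma H$ of $\tilde\Sigma_j$. In this case we set $\eta=H^2$.
\end{itemize}
In case (V), the second part of \eqref{eq:shape} holds if the centers are $4\sigma H$ apart and $\eta\le8\sigma^2H^2$. In both cases $\tau=\eta/(2m)$ and $\eps$ is given by \eqref{eq:eps}, so $h/H\le\eps$.

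Let $A_H$ be the matrix \eqref{eq:scheme} on the grid of spacing $H$. It has $O(H^{-m})$ rows, which is a bounded number per subdomain. The grid transfers are
\[
Rg=(Q_hg)\circ\cp\ \text{ on coarse nodes},\qquad Pv=(Q_Hv)\circ\cp\ \text{ on fine nodes}.
\]
Both have norm $1$. For parameters $a,b\ge1$, put
\[
n=\lceil aH^2/\tau\rceil,\qquad N=\lceil bH^2/\tau\rceil,\qquad\Theta=\sum_{k=0}^{n-1}T^kM^{-1},
\]
so that $I-T^n=\Theta A$. Let $t=n\tau$ in case (V). In case (G) let $t=\|\Theta1\|$, which is computed once by $n$ sweeps.

One \emph{cycle} starts from $u^0$, computes $u^1,\dots,u^{N+n-1}$ by \eqref{eq:ras}, and returns
\begin{equation}\label{eq:cycle}
u^{\rm new}=\frac1N\sum_{k=0}^{N-1}u^k+\frac1t\,PA_H^{-1}R\,\bar g,\qquad\bar g=\frac1N\sum_{k=0}^{N-1}(u^{k+n}-u^k).
\end{equation}

From here on, $C$ may also depend on $\sigma$, and $C_a$ may in addition depend on $a$. We assume throughout that $a$ exceeds a sufficiently large constant and that $\eps\le a^{-2}$.

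We need three preliminary facts. First, $G_s=(I+sA)^{-1}$ is nonnegative with row sums at most $1$, and $I-G_s=sG_sA$.

Second, let $[q]=\sup|q(y)-q(y')|/|y-y'|^{1/2}$ for functions $q$ on $\Su$. For every $\mu>0$, the function $v=(\mu-\Delta_\Su)^{-1}q$ satisfies
\begin{equation}\label{eq:res}
\|\Delta_\Su v\|\le2\|q\|,\qquad\Lip v\le C\mu^{-3/4}[q],\qquad|v|_{5/2}\le C[q].
\end{equation}
The first bound is the maximum principle. For the others, recall the gradient estimates $\Lip(e^{s\Delta_\Su}q)\le C\min\{\Lip q,\ s^{-1/2}\|q\|\}$ \cite{BGL}, which extend to all $s>0$ by the spectral gap. Interpolation gives $\Lip(e^{s\Delta_\Su}q)\le Cs^{-1/4}[q]$ and $[e^{s\Delta_\Su}q]\le C[q]$. Integrating against $e^{-\mu s}$ gives the second bound and $[\Delta_\Su v]=[\mu v-q]\le C[q]$. The Schauder estimate \cite{GT} then gives the third.

Third, for $y\in\Su$ let $D_y=|\cp(\cdot)-y|^2$. By \eqref{eq:key} and Lemma~\ref{lem:cons},
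\begin{equation}\label{eq:D}
\Delta_hD_y=2m+O(D_y^{1/2}+h).
\end{equation}
In case (G) define $\Psi_j=\min_{x\in\tilde\Sigma_j}D_{\cp(x)}$, and again let $\Psi=\Psi_j$ on $\tilde\Sigma_j$, so that $\Psi=0$. In both cases there is a constant $C_0\ge1$ such that
\begin{equation}\label{eq:P}
0\le\Psi_j\le CH^2\ \text{ and }\ \Delta_h\Psi_j\le C\ \text{ in }\Sigma_j,\qquad\Psi_j\ge\Psi+\eta/C_0\ \text{ on }\partial\Sigma_j .
\end{equation}
In case (V) this follows from Lemma~\ref{lem:psi}. In case (G), an upper bound on $\Delta_h$ is preserved under minima, and $\Psi_j\ge(\sigma H-2r)^2$ on $\partial\Sigma_j$.

The first lemma is a H\"older estimate for the scheme. It adapts the doubling of variables of Ishii and Lions \cite{IL}.

\begin{lemma}\label{lem:holder}
Let $\ell\ge h$, $\|w\|\le1$ and $\|Aw\|\le\ell^{-2}$. Then there is a function $q$ on $\Su$ with
\[
\|q\|\le\|w\|,\qquad[q]\le C\ell^{-1/2},\qquad\|w-q\|\le C(h/\ell)^{1/2}.
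\]
The same holds on the coarse grid, with $H$ and $A_H$ in place of $h$ and $A$.
\end{lemma}

\begin{proof}
For any H\"older function $q$ and any $s>0$, let $v=(1+sc-s\Delta_\Su)^{-1}q$. By \eqref{eq:res}, $\Lip v\le Cs^{-1/4}[q]$ and $|v|_{5/2}\le C[q]/s$. Lemma~\ref{lem:cons} gives $\|(I+sA)v-q\|\le Ch^{1/2}[q]$, and hence $\|v-G_sq\|\le Ch^{1/2}[q]$. So for nodes $x,x'$ with $\xi=|\cp(x)-\cp(x')|$,
\begin{equation}\label{eq:Gq}
G_sq(x)-G_sq(x')\le C_1(h^{1/2}+\xi s^{-1/4})[q],
\end{equation}
with a constant $C_1\ge1$.

Put $\lambda=8(4C_1)^4\ell^{-1/2}$ and $q(y)=\min_{x'}\{w(x')+\lambda|y-\cp(x')|^{1/2}\}$. Then $[q]\le\lambda$ and $w-q\ge0$. Let $W=\max(w-q)$, and choose $x,x'$ with $W=w(x)-w(x')-\lambda\xi^{1/2}$. Since $W\ge0$, we have $\xi\le\ell$. The identity $w=G_s(w-q)+G_sq+sG_sAw$ and \eqref{eq:Gq} give
\begin{equation}\label{eq:double}
W+\lambda\xi^{1/2}\le\big\{G_s(w-q)(x)-G_s(w-q)(x')\big\}+C_1\lambda(h^{1/2}+\xi s^{-1/4})+\frac{2s}{\ell^2}.
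\end{equation}
The term in braces is at most $W$. If $\xi>0$, take $s=(4C_1)^4\xi^2$. Then $C_1\lambda\xi s^{-1/4}$ and $2s/\ell^2$ are each at most $\lambda\xi^{1/2}/4$. It follows that $\xi\le4C_1^2h$.

We can therefore join $y_0=\cp(x)$ to $y_k=\cp(x')$ by points $y_i\in\Su$ with $|y_{i+1}-y_i|<h$ and $k\le C$. Let $x_i$ be a grid node nearest to $y_i$. Then $|x_{i+1}-x_i|_\infty\le h$ and $|\cp(x_i)-x_i|\le\sqrt d\,h/2$. Because $1+\sqrt d/2<(p+1)/2$, the entries of $E$ at $(x,x_0)$, $(x_i,x_{i+1})$ and $(x',x_k)$ are bounded below by a positive constant. Also
\[
G_{h^2}=\sum_{i\ge0}\frac{(\gamma h^2)^i}{(1+ch^2+\gamma h^2)^{i+1}}E^i,\qquad ch^2\le1 .
\]
So rows $x$ and $x'$ of $G_{h^2}$ both have an entry of size at least $\kappa$ in column $x_k$, for a constant $\kappa>0$. For $s=h^2$ the term in braces is thus at most $(1-\kappa)W$, and \eqref{eq:double} gives $\kappa W\le C(h/\ell)^{1/2}$. Finally, truncate $q$ at $\pm\|w\|$, which increases neither $[q]$ nor $\|w-q\|$. The proof applies to the coarse grid because $cH^2\le1$.
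\end{proof}

The next lemma shows that a grid function which one sweep barely changes is close to a function with small residual. It is here that shape regularity is needed.

\begin{lemma}\label{lem:smooth}
For every grid function $e$,
\[
\|e-G_{H^2}e\|\le C\,\frac{H^2}{\tau}\,\|e-Te\| .
\]
\end{lemma}

\begin{proof}
Let $e_j$ solve $Ae_j=0$ in $\Sigma_j$, with $e_j=e$ outside. Put $\mu=C_0\|e-Te\|/\eta$ and
\[
w^+(x)=\max_{j:\,x\in\Sigma_j}(e_j-\mu\Psi_j)(x),\qquad w^-(x)=\min_{j:\,x\in\Sigma_j}(e_j+\mu\Psi_j)(x).
\]
At a node of $\partial\Sigma_j\cap\tilde\Sigma_k$ we have $e_j=e$ and $e_k=Te$. By \eqref{eq:P}, $e_j-\mu\Psi_j\le e_k-\mu\Psi_k$ there. Thus $e_j-\mu\Psi_j\le w^+$ on all of $\Sigma_j\cup\partial\Sigma_j$. If $j$ attains the maximum at $x$, it follows that
\[
Aw^+(x)\le A(e_j-\mu\Psi_j)(x)\le C\mu .
\]
In the same way, $Aw^-\ge-C\mu$ everywhere.

We next bound $w^+-w^-$. Let $U$ be the set of nodes farther than $\sigma H$ from every $z_j$. By \eqref{eq:shape}, a node outside $U$ lies in only one $\Sigma_j$, so $w^+-w^-\le0$ there. Let $\chi_j=\exp(-KD_{z_j}/H^2)$ and $\chi=\max_j\chi_j$. Given $x\in U$, let $y=\cp(x)$ and let $z_j$ be the center nearest to $y$. Then $\chi(x)=\chi_j(x)$ and $\sigma H/2\le|y-z_j|\le2H$. Both $y$ and $z_j$ lie on $\Su$ and $H$ is small, so the tangential part of $y-z_j$ has length at least $\sigma H/4$. For a large constant $K$ we get
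\[
H^2\Delta_\Su\chi_j(y)\ge\big(K^2\sigma^2/4-CK\big)\chi_j(y)\ge e^{-4K}.
\]
Fix this $K$. Since $|\chi_j|_4\le CH^{-4}$ and $h/H$ is small, Lemma~\ref{lem:cons} gives
\[
H^2\Delta_h\chi(x)\ge H^2\Delta_h\chi_j(x)\ge\tfrac12e^{-4K}.
\]
So $\zeta=2e^{4K}H^2(1-\chi)$ is nonnegative and satisfies $A\zeta\ge1$ in $U$. By the maximum principle, $w^+-w^-\le C\mu\zeta\le C\mu H^2$.

The definitions give $w^+\ge Te-\mu\Psi\ge e-C\mu H^2$ and likewise $w^-\le e+C\mu H^2$. Together with the last bound, this shows $\|w^\pm-e\|\le C\mu H^2$. Hence
\[
e-G_{H^2}e=H^2G_{H^2}Aw^\pm+O(\mu H^2).
\]
Using $w^+$ for the upper bound and $w^-$ for the lower bound completes the proof.
\end{proof}

We now compute the effect of $n$ sweeps on a slowly varying right-hand side.

\begin{lemma}\label{lem:theta}
We have $aH^2/C\le t\le CaH^2$ and $t/C\le\Theta1\le2t$. For every H\"older function $q$,
\[
\|q-t^{-1}\Theta q\|\le(\vartheta_0+C/a)\|q\|+C_aH^{1/2}[q].
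\]
Here $\vartheta_0=0$ in case (V), and $\vartheta_0<1$ depends only on $\Su,p,\sigma$ in case (G).
\end{lemma}

\begin{proof}
Note that $aH^2\le n\tau\le2aH^2$. Also, for $0\le k\le n$,
\begin{equation}\label{eq:mass}
1\ge T^k1\ge T^n1=1-c\,\Theta1 .
\end{equation}

\emph{Case (G).} By \eqref{eq:D}, the function $CH^2-D_{z_j}$ is a barrier in $\Sigma_j$, and it gives $M^{-1}1\le CH^2$. Hence $\Theta1\le CnH^2$, and $T^k1\ge1/2$ by \eqref{eq:mass}. Since $\Psi=0$, the maximum principle and \eqref{eq:P} give $CM^{-1}1\ge(\eta/C_0)T1$. So $M^{-1}1\ge H^2/C$ and $\Theta1\ge nH^2/C$. Thus $0\le1-t^{-1}\Theta1\le\vartheta_0$ for a constant $\vartheta_0<1$. The matrix $\Theta$ only couples nodes at distance $O(aH)$, so $|\Theta q-q\,\Theta1|\le C_atH^{1/2}[q]$. This proves the claims.

\emph{Case (V).} By Lemma~\ref{lem:psi}, $A\Psi_j=-2m(1+O(\eps))$ in $\Sigma_j$ and $\Psi_j=\Psi+\eta(1+O(\eps))$ on $\partial\Sigma_j$. Therefore, entrywise,
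\[
T\Psi-\Psi=2m(1+O(\eps))\,M^{-1}1-\eta(1+O(\eps))\,T1 .
\]
Apply $T^k$ and sum over $0\le k<n$. The left side telescopes to $O(H^2)$, so
\[
\Theta1=\tau(1+O(\eps))\sum_{k=1}^nT^k1+O(H^2).
\]
The upper bound in \eqref{eq:mass} gives $\Theta1\le t(1+C/a)$. Since $ct\le C/a$, the lower bound in \eqref{eq:mass} then gives
\begin{equation}\label{eq:clock}
\|\Theta1-t\|\le Ct/a .
\end{equation}

To localize $\Theta$, let $\mu=(aH)^{-2}$, and let $T'$ and $\Theta'$ be the matrices obtained when $c$ is replaced by $c+\mu$. This raises $\eps$ to at most $2a^{-2}$, so \eqref{eq:clock} holds for $\Theta'$ too. The entries of the subdomain inverses decrease as $c$ increases. Hence $0\le\Theta'\le\Theta$, and $\|\Theta-\Theta'\|=\|\Theta1-\Theta'1\|\le Ct/a$. Moreover,
\[
\Theta'=(I-T'^{\,n})(A+\mu)^{-1}\le(A+\mu)^{-1}.
\]
Fix a node $x$ and let $y=\cp(x)$. By \eqref{eq:D} and the maximum principle, $(A+\mu)^{-1}D_y\le D_y/\mu+C/\mu^2$. We also have $D_y(x)=0$ and $|q-q(y)|\le H^{1/2}[q](1+D_y/H^2)$. Consequently
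\[
|\Theta q-q\,\Theta1|(x)\le2\|\Theta-\Theta'\|\,\|q\|+H^{1/2}[q]\Big(\frac1\mu+\frac{C}{\mu^2H^2}\Big)\le\frac{Ct}a\|q\|+C_atH^{1/2}[q].
\]
Combining this with \eqref{eq:clock} finishes the proof.
\end{proof}

The last lemma controls the coarse correction.

\begin{lemma}\label{lem:coarse}
The operator $F=(I-T^n)PA_H^{-1}$ satisfies $\|F\|\le Ct$. For every H\"older function $q$,
\[
\|Fq-\Theta q\|\le Ct\big(\|q\|/a+H^{1/2}[q]\big).
\]
\end{lemma}

\begin{proof}
Let $v=(c-\Delta_\Su)^{-1}q$. By \eqref{eq:res} and Lemma~\ref{lem:cons} on both grids,
\[
\|Av-q\|+\|A_Hv-q\|\le CH^{1/2}[q],\qquad\|Pv-v\|\le CH^2\big(\|q\|+H^{1/2}[q]\big).
\]
Since $Fq=\Theta Av+(I-T^n)(Pv-v)+F(q-A_Hv)$, we obtain
\begin{equation}\label{eq:F}
\|Fq-\Theta q\|\le CH^2\|q\|+C(t+\|F\|)H^{1/2}[q].
\end{equation}

It remains to bound $\|F\|$. Let $g$ be a coarse grid function with $\|g\|\le1$. For $K\ge1$, put $w=(I+K^2H^2A_H)^{-1}g$. Then $\|w\|\le1$, $\|A_Hw\|\le2(KH)^{-2}$, and
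\[
Fg=Fw+K^2H^2(I-T^n)Pw .
\]
Apply Lemma~\ref{lem:holder} to $w/2$ on the coarse grid, with $\ell=KH$. After rescaling, it gives $q$ with $\|q\|\le1$ and $H^{1/2}[q]+\|w-q\|\le CK^{-1/2}$. By \eqref{eq:F},
\[
\|Fg\|\le2K^2H^2+Ct+CK^{-1/2}\|F\| .
\]
Choose $K$ so that $CK^{-1/2}\le1/2$, and take the supremum over $g$. This gives $\|F\|\le Ct$. The second claim now follows from \eqref{eq:F} and $H^2\le Ct/a$.
\end{proof}

These four lemmas yield the scalability of the two-level method.

\begin{theorem}\label{thm:two}
Let $p\ge3$, $p>1+\sqrt d$ and $\sigma\in(0,1)$. There are constants $a,b,\eps_0,C>0$ and $\vartheta<1$, depending only on $\Su$, $p$ and $\sigma$, with the following property. Suppose that the subdomains satisfy \eqref{eq:shape} and either (V) or (G), and that $\eps\le\eps_0$. Then the cycle \eqref{eq:cycle} for the monotone CPM uses at most $CH^2/\eta$ RAS sweeps and one coarse solve, and its iteration matrix has spectral radius at most $\vartheta$. The approximation $u^{[k]}$ obtained after $k$ cycles from a zero initial guess satisfies
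\[
\|u_h-u^{[k]}\|\le C\,\vartheta^k\,\|f\|/c .
\]
In case (V) one may take $\vartheta=1/2$.
\end{theorem}

\begin{proof}
We show that a cycle contracts the norm $\|e\|_*=\|(I-T^n)e\|$ of the error. Let $e^0=u_h-u^0$ and $g=(I-T^n)e^0$, and normalize so that $\|g\|=1$. Then $u^{k+n}-u^k=T^kg$, and therefore
\[
\bar g=\frac1N\sum_{k=0}^{N-1}T^kg,\qquad\|\bar g\|\le1,\qquad\|\bar g-T\bar g\|\le\frac2N .
\]
Let $w=G_{H^2}\bar g$. Lemma~\ref{lem:smooth} gives $\|\bar g-w\|\le C/b$, and hence $\|Aw\|\le C/(bH^2)$. Apply Lemma~\ref{lem:holder} to a constant multiple of $w$, with $\ell=b^{1/2}H$. We obtain $q$ with
\[
\|q\|\le1,\qquad H^{1/2}[q]+\|\bar g-q\|\le Cb^{-1/4}.
\]
Since $\|Rq-q\|\le Ch^{1/2}[q]$, we also have $\|R\bar g-q\|\le Cb^{-1/4}$.

By \eqref{eq:cycle} and Lemma~\ref{lem:coarse}, the new error satisfies
\[
(I-T^n)e^{\rm new}=\bar g-t^{-1}FR\bar g=q-t^{-1}\Theta q+O(a^{-1}+b^{-1/4}).
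\]
Lemma~\ref{lem:theta} now gives
\[
\|e^{\rm new}\|_*\le\vartheta_0+C/a+C_ab^{-1/4}.
\]
Choose $a$, and then $b$, so large that the right side is at most $\vartheta=(1+\vartheta_0)/2$. Set $\eps_0=a^{-2}$.

Finally, \eqref{eq:mass} and Lemma~\ref{lem:theta} give $\|T^n\|\le1-ct/C$. Thus $\|e\|\le C\|e\|_*/(ct)$, and in particular $\|\cdot\|_*$ is a norm. For a zero initial guess, $\|e^0\|_*=\|\Theta f\|\le2t\|f\|$. The error bound follows.
\end{proof}

In case (V), write $\delta=\eta/H$ for the nominal overlap width. A cycle then costs $O(H/\delta)$ sweeps, and $\delta$ may be a fixed, sufficiently large multiple of $h$. By Theorem~\ref{thm:disc}, the one-level method asymptotically needs of the order of $1/(cH\delta)$ sweeps to halve the error. In case (G) the number of sweeps per cycle is bounded.

\section{Conclusion}\label{sec:conc}

When a closed $m$-manifold is cut by a power diagram of the embedding space with the overlap \eqref{eq:sub}, the parallel Schwarz method converges at the rate $c\eta/(2m)$, up to an explicit relative error that vanishes with the subdomain size. For these partitions, this answers the question of \cite{YHR} about PS on general surfaces. It also gives a rule for unequal subdomains: overlap widths inversely proportional to the distances between centers remove the effect of their sizes at leading order.

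For the monotone CPM, the same rate holds at the discrete level once the overlap is resolved. For small shape-regular subdomains, a coarse grid makes the rate independent of the mesh size and the number of subdomains. The constants in the discrete theorems depend on the surface and have not been optimized or tested numerically. Our analysis does not cover Robin transmission conditions. Nor does it cover the CPM with Lagrange interpolation, for which Proposition~\ref{prop:sing} shows that some restriction on the cuts is necessary.

\end{document}
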